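# ON THE CONSTRAINTS FOR WHICH LOCAL MINIMA ARE GLOBAL IN STRUCTURAL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## 0. Summary

We consider minimum weight sizing of linearly elastic structures. Weight and stiffness are affine in the design variables, the variables lie between positive bounds, and some elements may have fixed sizes. Svanberg found three constraints which make this problem convex, and asked for others. We determine all closed response constraints which guarantee, in every structure, that local minima are global.

A static constraint is here any nonempty closed condition on the flexibility matrix of $m$ given real or virtual loads. No smoothness is assumed. We prove that there are three classes.

i) The constraint is a family of lower bounds on strain energies under prescribed displacements, apart from a part which can only make the problem infeasible. Every local minimum is then global.

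ii) The constraint is not of this form, but all its normals are semidefinite matrices. Non-global local minima then occur, and we give the exact worst ratio of their weight to the minimum. A weight budget can nevertheless be tested by a number of convex problems and one-dimensional searches depending only on $m$ and $\varepsilon$, if all sizes may be enlarged by a factor $1+\varepsilon$.

iii) Some normal is indefinite. One such constraint can produce exponentially many arbitrarily bad local minima, and even feasibility is NP-hard.

The bad cases are realized by plane trusses of one material without linked variables. Under one load case, every displacement constraint which depends on more than the compliance belongs to class iii).

With linking allowed, we also prove a complexity dichotomy for collections of constraints. Finally, with linking and structural mass, a lower bound on the lowest frequency is the only nontrivial closed constraint on the first $k$ natural frequencies for which local minima are always global.

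## 1. Introduction

Svanberg [1] proved that symmetric displacement constraints, global displacement constraints and a lower bound on the lowest natural frequency give convex feasible sets. He gave examples in which other displacement constraints do not, and he recommended a search for further favourable cases. The purpose was to know when a computed local minimum can be trusted. That question is wider than convexity, since a nonconvex problem may still have only global minima. We answer the wider question.

A *structure* has stiffness matrix and weight

$$K(x)=K_0+\sum x_jK_j,\qquad w(x)=w_0+\sum w_jx_j .$$

The $K_j$ are positive semidefinite, $w_0\ge0$, and $w_j>0$ for $j\ge1$. The design $x$ lies in a box $X$ given by bounds $0<x_j^{min}<x_j^{max}$, and $K(x)$ is positive definite on $X$.

A *plane truss* has unit Young's modulus and unit density. Some bars may have fixed areas, and bars may cross without a joint. The truss is *unlinked* if each variable is the area of a single bar. Our positive results hold for all structures, and our negative results are proved by constructing plane trusses.

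Work after ref [1] has developed the convex cases further, see refs [2]–[4], and has treated nonconvex cases by hierarchies of relaxations, see ref [5]. NP-hardness is known for discrete member sizes [6] and for design problems with general affine system matrices [7]. These results concern particular formulations. We know of no earlier converse to Svanberg's theorems, and of no classification of the remaining constraints.

Sections 2 and 3 contain the tools. The three classes are treated in theorems 4.1, 5.2, 5.4 and 6.1. Collections of constraints are treated in section 7 and frequencies in section 8.

## 2. Conditions on the response

For symmetric matrices we write $A\preceq B$ if $B-A$ is positive semidefinite, and $A\prec B$ if it is positive definite. We put $\langle A,B\rangle=\operatorname{tr}AB$ and $\|A\|^2=\langle A,A\rangle$. The set of positive definite $m\times m$ matrices is denoted by $\mathbb S$. The componentwise minimum of two designs is $x\wedge y$.

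Let the columns $q_1,\dots,q_m$ of $Q$ be linearly independent real or virtual loads. The flexibility matrix $Q^TK^{-1}Q$ contains all displacements $q_i^TK^{-1}q_k$. We call its inverse the *response*:

$$S(x)=\big(Q^TK^{-1}(x)Q\big)^{-1}\in\mathbb S .$$

It satisfies the standard formula

$$v^TS(x)v=\min\{u^TK(x)u \mid Q^Tu=v\},\tag{2.1}$$

with the minimum at $u=K^{-1}QSv$. Hence $S$ is increasing and concave with respect to $\preceq$. Its partial derivatives $S_j$ are positive semidefinite, and

$$S(y)\preceq S(x)+\sum (y_j-x_j)S_j(x).\tag{2.2}$$

Also, $S(x)\succeq G$ is equivalent to the linear matrix inequality $K(x)\succeq QGQ^T$.

**Definition 2.1**: A *condition* is a nonempty set $C\subset\mathbb S$ which is closed relative to $\mathbb S$. The corresponding problem is

$$P(C):\quad \min w(x)\quad\text{subject to } x\in X,\ S(x)\in C .$$

Any finite consistent system of displacement and stress bounds, under given loads, is one condition. A subset of $\mathbb S$ is *upward closed* if with $A$ it contains every $B\succeq A$. *Downward closed* is defined likewise, within $\mathbb S$.

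**Definition 2.2**: A symmetric matrix $W\ne0$ is a *normal* of $C$ at $A\in C$ if, for some $\kappa\geq0$,

$$\langle W,B-A\rangle\ge-\kappa\|B-A\|^2\quad\text{for all }B\in C.\tag{2.3}$$

The condition is *indefinite* if some normal has eigenvalues of both signs. Otherwise it is *ordered*.

These are the inward proximal normals of variational analysis, see ref [8]. It suffices to check (2.3) near $A$. If $A$ is a locally nearest point of $C$ to $Y\ne A$, then expanding $\|B-Y\|^2\ge\|A-Y\|^2$ shows that $A-Y$ is a normal. An upward closed condition has only positive semidefinite normals, as is seen by taking $B=A+tvv^T$ with $t\downarrow0$.

The next lemma turns this local notion into a global one. Its proof adapts the sweeping argument used with Holmgren's uniqueness theorem, see sections 8.5 and 8.6 of ref [9].

**Lemma 2.3**: Let $C$ be ordered, and let $\pi:[0,1]\to\mathbb S$ be continuous and increasing with respect to $\preceq$. If $\pi(0)\preceq B\preceq\pi(1)$ for some $B\in C$, then $\pi$ meets $C$.

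Proof: Suppose not. Take a fine inscribed polygon of $\pi$ and add $\varepsilon(2t-1)I$, with $\varepsilon>0$ small. This gives a polygonal path $\pi_0$ in $\mathbb S$ which misses $C$, has positive definite derivative on each piece, and satisfies $\pi_0(0)\prec B\prec\pi_0(1)$.

Let $\pi_1$ be the path with the same ends which consists of two segments meeting at $B$. Put $\pi_s=(1-s)\pi_0+s\pi_1$. All these paths have positive definite one-sided derivatives, and they lie in one compact set $J\subset\mathbb S$.

Choose $r>0$ smaller than $\operatorname{dist}(\pi_0,C)$ and $\operatorname{dist}(J,\partial\mathbb S)$. By continuity, some $\pi_s$ has distance exactly $r$ from $C$. This distance is attained by $A\in C$ and $Y=\pi_s(t)$. We have $0<t<1$, since the ends are farther from $C$.

The matrix $W=A-Y$ is a normal at $A$. Minimality with respect to $t$ gives

$$\langle W,\pi_s'(t+)\rangle\le0\le\langle W,\pi_s'(t-)\rangle .$$

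The first inequality excludes $W\succeq0$ and the second excludes $W\preceq0$. Thus $W$ is indefinite, a contradiction. ∎

## 3. Plane trusses with a prescribed response

The responses of spring networks were characterized by Camar-Eddine and Seppecher [10] and, in the plane, by Guevara Vasquez, Milton and Onofrei [11]. We need a version with supports and with control of the size of the construction. We superpose terms of rank one, as they do, and realize each term by the funicular polygon of graphic statics.

A positive definite $G$ can be written as $\sum gg^T$ with every $g$ outside a prescribed finite union of proper subspaces. Indeed, the columns of $G^{1/2}O$ will do for almost every orthogonal $O$.

**Lemma 3.1**: Let $y_1,\dots,y_t$, $t\ge2$, be distinct points in the plane, and let $G\succ0$ have order $2t$. There is a plane truss with fixed areas and $K\succ0$, having these points as free nodes, with the following property. If their displacement vector is $v$, then the minimum of $u^TKu$ over the remaining displacements is $v^TGv$.

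Proof: Write $G=\sum gg^T$, where each $g=(g_1,\dots,g_t)$ has $g_i\in R^2$ linearly independent of $y_i-y_k$ for all $k\ne i$. Minimum energies add for trusses which share only the nodes $y_i$. It therefore suffices to realize $(g^Tv)^2$.

Regard $g_i$ as a force at $y_i$, with line of action $L_i$. These lines are distinct. Represent a system of forces by its resultant and its moment, a vector in $R^3$. Choose $r_0\in R^3$, and let $r_i$ be $r_0$ plus the first $i$ forces. Let $f_i$ be the resultant of $r_i$ and $\Lambda_i$ its line of action.

For $r_0$ outside finitely many planes, no $f_i$ is zero or parallel to any $L_k$, and no $\Lambda_i$ passes through an existing node or an intersection of two of the $L_k$. Since moments add, $\Lambda_{i-1}$, $L_i$ and $\Lambda_i$ meet in a point $z_i$. The points $z_1,\dots,z_t$ are new and distinct.

Place supports at new points $z_0\in\Lambda_0$ and $z_{t+1}\in\Lambda_t$. Use the $2t+1$ bars $y_iz_i$ and $z_iz_{i+1}$. Since $f_i-f_{i-1}=g_i$,

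$$\sum_{i=1}^t g_i^T\big(u(y_i)-u(z_i)\big)+\sum_{i=0}^t f_i^T\big(u(z_i)-u(z_{i+1})\big)=g^Tv .$$

This says that the elongations $e_b$ satisfy $\sum s_be_b=g^Tv$, with nonzero constants $s_b$.

If $v=0$ and all elongations vanish, then $z_1,z_2,\dots$ are successively seen to be at rest. The $2t$ internal displacements therefore map injectively to the elongations, which consequently fill the hyperplane $\sum s_be_b=g^Tv$. Give every bar the stiffness $\sum s_b^2$. By the Cauchy–Schwarz inequality the minimum of $u^TKu$ is $(g^Tv)^2$. The injectivity also shows that the assembled stiffness matrix is positive definite. ∎

**Definition 3.2**: A *model* is a quadratic form

$$z^TGz+\sum_{j=1}^n\xi_j(b_j^Tz)^2,\qquad z\in R^N,\quad G\succ0,\quad \xi\in[0,1]^n .$$

Its response $S(\xi)$ is the $m\times m$ matrix obtained by minimizing over $z_{m+1},\dots,z_N$.

**Lemma 3.3**: Prescribe finitely many nodes and independent loads $q_1,\dots,q_m$ on them. Let a model, costs $c_j>0$ and a number $\eta>0$ be given. There are an unlinked plane truss containing these nodes, and smooth increasing bijections $x_j=\varphi_j(\xi_j)$ onto the ranges of its $n$ variables, such that:

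a) the response of the truss is $S(\xi)$;

b) in a suitable unit, its weight as a function of $\xi$ satisfies $w(0)\le\eta$ and $|\partial w/\partial\xi_j-c_j|\le\eta$.

Suppose that the nodes, loads, costs, $\eta$, $G$ and the matrices $b_jb_j^T$ are rational. Then a truss with rational coordinates, areas and bounds can be computed in polynomial time, which satisfies b) and has response between $(1-\eta)S(\xi)$ and $(1+\eta)S(\xi)$.

Proof: Add $n$ nodes at different heights, and call their horizontal displacements $e_j$. After adding further nodes, we can choose linear coordinates $(z,e,h)$ for all the displacements, with $z\in R^N$ and $z_i=q_i^Tu$ for $i\le m$. For small $\sigma>0$ and large $R$, use lemma 3.1 to realize the positive definite form

$$z^TGz-\sigma\sum(b_j^Tz)^2+R\sum(e_j-b_j^Tz)^2+\|h\|^2 .$$

Connect the $j$th added node to a support by a horizontal variable bar of length $\ell\sqrt{c_j}$ and stiffness

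$$k_j=\frac{R(\sigma+\xi_j)}{R-\sigma-\xi_j}.$$

Minimization over $e_j$ leaves $(b_j^Tz)^2$ with the coefficient $Rk_j/(R+k_j)=\sigma+\xi_j$. This proves a).

The weight divided by $\ell^2$ is $w_0/\ell^2+\sum c_jk_j$. As $\sigma\to0$ and $R\to\infty$, we have $k_j\to\xi_j$ in $C^1[0,1]$. Choosing $\ell$ large afterwards gives b).

In the rational case, $\sigma$, $R$ and $\ell$ can be chosen with polynomially many digits. Obtain the vectors $g$ of lemma 3.1 from a rational $LDL^T$ factorization, by rounding square roots and perturbing off the polynomially many forbidden hyperplanes. Choose $r_0=(s,s^2,s^3)$ with $s$ a positive integer; each forbidden plane excludes at most three values. All nodes can then be taken rational.

Finally round the areas, the numbers $\sqrt{c_j}$ and the scalar factors of the $b_j$. Each rounding changes a positive definite form, a semidefinite summand or a cost by a relative error, which polynomially many digits make as small as required. By (2.1), relative bounds on the form pass to the response. ∎

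## 4. Indefinite conditions

We begin with the worst class. The condition $C$ is fixed, and the input is a truss. We do not need $C$ to have a finite description.

**Theorem 4.1**: Let $C$ be indefinite, and consider $P(C)$ for unlinked plane trusses.

i) For every integer $r\geq1$ and every $\rho\geq1$, some truss with $4r+m(m+1)/2$ variables has at least $2^r-1$ local minimum points, each heavier than $\rho$ times the minimum weight.

ii) For some $\varepsilon>0$, it is NP-hard to distinguish feasible problems from those with $\operatorname{dist}(S(x),C)\ge\varepsilon$ for all $x\in X$.

iii) It is NP-hard to approximate the minimum weight within any fixed factor, even if the problem is known to be feasible.

Let $L$ be the Laplacian of a graph with $n$ vertices, so that $\xi^TL\zeta$ is the sum of $(\xi_i-\xi_j)(\zeta_i-\zeta_j)$ over the edges. Its maximum for $\xi,\zeta\in[0,1]^n$ is the size of a maximum cut. Indeed, $2\xi^TL\zeta\le\xi^TL\xi+\zeta^TL\zeta$, and a convex function on the cube is maximal at a vertex. Such bilinear encodings of cuts were used for interval matrices in ref [12]. The next lemma reproduces this form near any point with an indefinite normal.

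**Lemma 4.2**: Let $W$ be an indefinite normal of $C$ at $A$, and let $0<\gamma\le1$. There is an $\varepsilon>0$ with the following property. For every graph with $n$ vertices and degrees at most 3, and every $k\in[0,3n/2]$, there is a model with variables $\xi,\zeta\in[0,1]^n$ and $t$ in a box of dimension $m(m+1)/2$, such that every continuous $\tilde S$ within $\varepsilon$ of its response satisfies:

a) if $\xi^TL\zeta\ge k$, then $\tilde S(\xi,\zeta,t)=A$ for some $t$;

b) if $\xi^TL\zeta\le k-\gamma n$, then $\operatorname{dist}(\tilde S(\xi,\zeta,t),C)\ge\varepsilon$ for all $t$.

Proof: We first choose a basis of the symmetric matrices. Since $W$ is indefinite, there are vectors $e,f$ with $e^TWe=f^TWf=0$ and $e^TWf=1$. Let $\mathcal N$ be the span of all $dd^T$ with $d^TWd=0$.

If $h^TWe=h^TWf=0$, then $d=h+se-(h^TWh/2s)f$ satisfies $d^TWd=0$ for every $s\ne0$. Comparing powers of $s$ shows that $\mathcal N$ contains

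$$he^T+eh^T\quad\text{and}\quad hh^T-\tfrac12(h^TWh)(ef^T+fe^T).$$

Likewise it contains $hf^T+fh^T$, $ee^T$ and $ff^T$. Together with $ef^T+fe^T$ these span all symmetric matrices, so $\mathcal N=W^\perp$. Hence there is a basis $d_0d_0^T,d_1d_1^T,\dots$ with $d_0^TWd_0=-1$ and $d_l^TWd_l=0$ for $l\ge1$. Put $T(t)=\sum t_ld_ld_l^T$. Then $\langle W,T(t)\rangle=-t_0$.

Next we encode the graph. Write $L=E^TE$, with $E$ an oriented incidence matrix. Fix a rational $\tau>0$ with $\tau^2\le\gamma/576$, and put

$$H=\tau\,[E,\,-E],\qquad D=\operatorname{diag}(\xi,\zeta).$$

The eigenvalues of $L$ are at most 6, so the squared operator norm of $H$ is at most $12\tau^2$.

For $v\in R^m$, let $y\in R^{2n}$ have its first $n$ entries equal to $e^Tv$ and the others equal to $f^Tv$. Define $R=R(\xi,\zeta)$ by

$$v^TRv=\frac1n\min_z\big\{\|z\|^2+(y-H^Tz)^TD(y-H^Tz)\big\}=\frac1n\,y^TNy,\tag{4.1}$$

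where $N=D-DH^T(I+HDH^T)^{-1}HD$. Since $0\preceq N\preceq I$, we have $0\preceq R\preceq ee^T+ff^T$.

The number $\langle W,R\rangle$ is $2/n$ times the sum of the entries in the upper right block of $N$. Moreover, $N$ differs from $D-DH^THD$ by at most $144\tau^4$ in operator norm. With $g=\gamma\tau^2/2$ we get

$$\Big|\langle W,R\rangle-\frac{2\tau^2}{n}\,\xi^TL\zeta\Big|\le288\tau^4\le g .$$

Put $\theta=2\tau^2k/n-\gamma\tau^2$, so that $|\theta|\le1$. Then $\langle W,R\rangle\ge\theta+g$ in case a), and $\langle W,R\rangle\le\theta-g$ in case b).

Choose $M\ge2$ such that all matrices between $0$ and $ee^T+ff^T$ have coordinates of modulus at most $M-1$ in our basis. Let $t_0\in[\theta,M]$ and $t_l\in[-M,M]$ for $l\geq1$. Define

$$S=A+\delta\big(R(\xi,\zeta)+T(t)\big).$$

We have $\|S-A\|\le\delta M'$, with $M'$ independent of the graph and of $k$. Choose $\delta>0$, also independent of them, so small that $A+\delta T(t)\succeq A/2$, $S\preceq2A$ and $\kappa\delta M'^2<g$. Here $\kappa$ is the constant in (2.3). By (4.1), $S$ is the response of a model, once the $t_l$ are rescaled to $[0,1]$.

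In case a), let $t^*$ solve $T(t^*)=-R$. Then $t_0^*=\langle W,R\rangle\ge\theta+g$, so the ball of radius $g$ about $t^*$ lies in the box. For small $\varepsilon$ the map

$$t\mapsto t^*-\delta^{-1}T^{-1}\big(\tilde S(\xi,\zeta,t)-S(\xi,\zeta,t)\big)$$

takes this ball into itself. By Brouwer's theorem it has a fixed point, and there $\tilde S=A$.

In case b), $\langle W,S-A\rangle\le-\delta g$. If some $B\in C$ were within $2\varepsilon$ of $S$, then (2.3) would give

$$-\delta g+2\varepsilon\|W\|\ge-\kappa(\delta M'+2\varepsilon)^2 .$$

This is false for small $\varepsilon$. Neither restriction on $\varepsilon$ depends on the graph or on $k$. ∎

Proof of theorem 4.1: i) Take $r$ disjoint edges $\{2i-1,2i\}$, with $k=r$ and $\gamma=1/(4r)$. Apply lemma 3.3, with cost 1 for the $\xi_{2i-1}$ and cost $\eta$ for the other variables.

Every feasible design has $\xi^TL\zeta>r-\frac12$, and hence $|\xi_{2i-1}-\xi_{2i}|>\frac12$ for all $i$. By a), all $2^r$ sign patterns of these differences occur. They divide the feasible set into compact, relatively open parts, each of which contains a local minimum point. One part contains a design with all $\xi_{2i-1}=0$, of weight $O(\eta)$. In every other part the weight is at least $(1-\eta)/2$. Take $\eta$ small.

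ii) There is a $\gamma_0\in(0,1]$ for which the following is NP-hard, see ref [13]. Given a cubic graph with $n$ vertices and an integer $k\le 3n/2$, distinguish a maximum cut of size at least $k$ from one of size at most $k-\gamma_0n$.

Apply lemma 4.2 with $\gamma=\gamma_0$. Replace the finitely many constants of the model by fixed rational approximations. Since $R$ is a combination of $ee^T$, $ef^T+fe^T$ and $ff^T$ with coefficients in $[-1,1]$, this can be done with an error below $\varepsilon/2$ for all graphs. The rational version of lemma 3.3 then gives, in polynomial time, a truss whose response is within $\varepsilon$ of $S$. The claim follows from a) and b).

iii) Add $2n$ disjoint edges to the graph in ii), keep $k$, and use $\gamma=\gamma_0/10$. The problem is now always feasible, since $2n\geq k$. Give cost 1 to the added $\xi$-variables and cost $\eta$ to all others.

If the original graph has a cut of size at least $k$, the added $\xi$-variables can be zero, and the minimum weight is $O(\eta n)$. In the other case, b) forces the added edges to contribute more than $\gamma_0n/2$ to $\xi^TL\zeta$. The added $\xi$-variables then sum to more than $\gamma_0n/2$, so the weight is at least $(1-\eta)\gamma_0n/2$. A small constant $\eta$ gives any prescribed ratio. ∎

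Now consider a single load case $p=q_1$. The observed displacements form the vector $d=Q^TK^{-1}p$, which is the first column of $S^{-1}$. Its first entry $d_1$ is the compliance.

**Corollary 4.3**: Let $\mathcal D$ be a nonempty, relatively closed subset of $\{d\mid d_1>0\}$. Unless membership in $\mathcal D$ depends on $d_1$ alone, the constraint $d\in\mathcal D$ is indefinite.

Proof: Suppose that $(c,a)\in\mathcal D$ and $(c,b)\notin\mathcal D$. Choose $0<\sigma<c$ such that $(c+s,b)\notin\mathcal D$ for $|s|\le\sigma$. For large $\nu$,

$$0\prec\begin{pmatrix}c-\sigma&b^T\\ b&\nu I\end{pmatrix}\prec\begin{pmatrix}c&a^T\\ a&2\nu I\end{pmatrix}\prec\begin{pmatrix}c+\sigma&b^T\\ b&3\nu I\end{pmatrix}.$$

Invert the segment from the last of these three matrices to the first. This gives an increasing path which misses the condition, although the inverse of the middle matrix satisfies the condition and lies between the ends. By lemma 2.3 the condition is not ordered. ∎

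Thus theorem 4.1 applies to every constraint $q^TK^{-1}p\le\alpha$ with $q$ and $p$ linearly independent, however small the angle between them. It also applies to a bound on the length of the displacement of the loaded node, which is the semiglobal constraint of ref [1] restricted to that node.

## 5. Ordered conditions

For an ordered condition, the worst possible local minimum can be read off from the condition itself.

**Definition 5.1**: For ordered $C$, let $\rho(C)$ be the least $\rho\in[1,\infty]$ such that

$$\langle W,A-Z\rangle\le\rho\,\langle W,B-Z\rangle\tag{5.1}$$

whenever $A,B\in C$, $W\succeq0$ is a normal at $A$, and $0\prec Z\prec A$, $Z\prec B$.

**Theorem 5.2**: Let $C$ be ordered. In every structure, each local minimum point of $P(C)$ has weight at most $\rho(C)$ times the minimum. No smaller factor holds, even for unlinked plane trusses.

Proof: For the upper bound we may assume that $\rho=\rho(C)$ is finite.

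*Step 1.* Let $W\succeq0$ be a normal at $A$. We claim that

$$\langle W,A-Z\rangle\le\rho\langle W,B'-Z\rangle$$

whenever $0\prec Z\preceq A$, $Z\preceq B'$, and $B'\succeq B$ for some $B\in C$.

By shrinking $Z$ and passing to the limit, we may assume that $Z\prec A$ and $Z\prec B'$. By lemma 2.3, the polygonal path from a small multiple of $I$ through $Z$ to $B'$ meets $C$ at some $B''$. If $B''\preceq Z$, then $B''\prec A$. Then (5.1) fails for $A$, $B''$ and the lower matrix $(1-\sigma)B''$ as $\sigma\downarrow0$. Therefore $Z\prec B''\preceq B'$, and (5.1) for $B''$ proves the claim.

*Step 2.* Let $x$ be a local minimum point. We obtain approximate multipliers by the usual penalty argument. Choose a compact neighbourhood of $x$ in $X$ on which $x$ is optimal, and a compact neighbourhood of $S(x)$ in $C$. On their product, let $(x^k,A^k)$ minimize

$$w(x')+\|x'-x\|^2+k\|S(x')-A\|^2 .$$

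The minimum is at most $w(x)$. Every limit point $\bar x$ of the $x^k$ is therefore feasible and satisfies $w(\bar x)+\|\bar x-x\|^2\le w(x)$. Hence $x^k\to x$ and $A^k\to S(x)$, and the restriction to the neighbourhoods is eventually inactive.

It follows that $W^k=2k(A^k-S(x^k))$ is zero or a normal at $A^k$. Furthermore,

$$w_j+2(x_j^k-x_j)-\langle W^k,S_j(x^k)\rangle\ \begin{cases}\le0&\text{if }x_j^k>x_j^{min},\\ \ge0&\text{if }x_j^k<x_j^{max}.\end{cases}\tag{5.2}$$

*Step 3.* Let $y$ be feasible. Put $a=w(x)-w(x\wedge y)$ and $b=w(y)-w(x\wedge y)$. It suffices to prove $a\le\rho b$, and we may assume that $a>0$. Define

$$D^-=\sum(x_j^k-y_j)_+\,S_j(x^k),\qquad D^+=\sum(y_j-x_j^k)_+\,S_j(x^k).$$

By (5.2),

$$\langle W^k,D^-\rangle\ge a-o(1),\qquad \langle W^k,D^+\rangle\le b+o(1).$$

For large $k$ the first inequality excludes $W^k\preceq0$. As $C$ is ordered, $W^k$ is a positive semidefinite normal. In particular $A^k\succeq S(x^k)$.

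Put $Z=S(x^k)-D^-$ and $B'=Z+D^+$. By (2.2), $Z\succeq S(x^k\wedge y)\succ0$ and $B'\succeq S(y)\in C$. Step 1 gives

$$\langle W^k,D^-\rangle\le\langle W^k,A^k-Z\rangle\le\rho\langle W^k,D^+\rangle .$$

Letting $k\to\infty$ proves $a\le\rho b$.

*Step 4.* For sharpness, take $A,B,W,Z$ as in definition 5.1. Write $A-Z=\sum a_ja_j^T$ and $B-Z=\sum b_jb_j^T$, with no vector in the kernel of $W$. Put $\alpha_j=a_j^TWa_j>0$ and $\beta_j=b_j^TWb_j>0$. Apply lemma 3.3 to

$$S(\xi,\zeta)=Z+\sum\xi_ja_ja_j^T+\sum\zeta_jb_jb_j^T,$$

with costs $(1-2\sigma)\alpha_j$ and $(1+2\sigma)\beta_j$, and with $\eta\le\sigma\min_j\{\alpha_j,\beta_j\}$.

The designs $(\mathbf 1,0)$ and $(0,\mathbf 1)$ have responses $A$ and $B$, so both are feasible. Put $\Delta=\sum\alpha_j(1-\xi_j)+\sum\beta_j\zeta_j$. By (2.3), every feasible design satisfies

$$w(\xi,\zeta)-w(\mathbf 1,0)\ge\langle W,S-A\rangle+\sigma\Delta\ge\sigma\Delta-O(\Delta^2).$$

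Thus $(\mathbf 1,0)$ is a strict local minimum point. As $\sigma\downarrow0$, the ratio $w(\mathbf 1,0)/w(0,\mathbf 1)$ tends to $\langle W,A-Z\rangle/\langle W,B-Z\rangle$. ∎

**Example 5.3**: Let $a>1$, $W_1=\operatorname{diag}(1,a)$ and $W_2=\operatorname{diag}(a,1)$. Let $C$ require $\langle W_i,S\rangle\ge1$ for at least one $i$. Every normal is a positive multiple of $W_1$ or $W_2$. If $W_1$ is a normal at $A$ and $\langle W_2,B\rangle\ge1$, then

$$\langle W_1,A-Z\rangle\le a\langle W_2,A-Z\rangle\le a\langle W_2,B-Z\rangle\le a^2\langle W_1,B-Z\rangle .$$

The other cases are symmetric or give a ratio at most 1. The bound is approached as $A\to I/(1+a)$, $A-Z\to\operatorname{diag}(0,s)$ and $B-Z\to\operatorname{diag}(s/a,0)$, for a small $s>0$. So $\rho(C)=a^2$, and every finite ratio greater than 1 occurs.

Even when $\rho(C)=\infty$, an ordered condition admits a global search. The normalization by a determinant in the next proof is that of Kiefer and Wolfowitz [14].

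**Theorem 5.4**: Let a structure, a budget $\bar w\ge w(x^{min})$ and $0<\varepsilon\le1$ be given. Put $N=(2m^2/\varepsilon+2)^{m(m+1)/2}$. By solving at most $N+1$ convex problems one obtains at most $N$ designs $z\in X$, each of weight at most $\bar w$, with the following property. If $C$ is any ordered condition and $P(C)$ has a feasible design of weight at most $\bar w$, then for some listed $z$ the path

$$S\big(x^{min}+t(z-x^{min})\big),\ \ 0\le t\le1,\qquad\text{followed by}\qquad sS(z),\ \ 1\le s\le1+\varepsilon,$$

meets $C$.

Proof: Let $y$ maximize the concave function $\log\det S$ on $\bar X=\{x\in X\mid w(x)\le\bar w\}$. To construct the list, apply a congruence which makes $S(y)=I$. For $x\in\bar X$, concavity of $S$ and optimality of $y$ give

$$\log\det\big((1-t)I+tS(x)\big)\le0,\qquad 0\le t\le1 .$$

Differentiation at $t=0$ yields $\operatorname{tr}S(x)\le m$.

Consider the symmetric matrices $G$ whose entries are multiples of $\varepsilon/m$ of modulus at most $m+\varepsilon/(2m)$. There are at most $N$ of them. For each, find $x_G\in\bar X$ with $S(x_G)\succeq G$ if one exists, and list $z=(x_G+\varepsilon y)/(1+\varepsilon)$.

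Let $A\in C$ be the response of a design in $\bar X$. Rounding the entries of $A-\frac\varepsilon2I$ gives one of our matrices, with $A-\varepsilon I\preceq G\preceq A$. Thus $x_G$ exists, and

$$S(x^{min})\preceq A\preceq S(x_G)+\varepsilon S(y)\preceq(1+\varepsilon)S(z).$$

The stated path is increasing, so lemma 2.3 applies. ∎

A point on the second part of the path is obtained by multiplying all element sizes of $z$, including the fixed ones, by $s$. The weight and the size bounds are then exceeded by a factor of at most $1+\varepsilon$.

The cost of searching a path depends on how $C$ is given. If $C$ is upward closed, only the end point need be tested. This covers a lower bound on any eigenvalue of $S$. It also covers a lower bound on the probability that the compliance is at most $\alpha$, for a random load with any distribution in the span of the $q_i$.

## 6. Conditions for which every local minimum is global

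An *energy constraint* is an inequality $\langle W,S\rangle\ge\beta$ with $W\succeq0$. If $W=\sum v_iv_i^T$, then by (2.1) it bounds from below the sum of the strain energies under the prescribed displacements $v_i$.

The symmetric displacement constraint of ref [1] is the case $m=1$. The global displacement constraint is the family $v^TSv\ge1/\alpha$, $\|v\|=1$, with $Q=I$.

**Theorem 6.1**: For a condition $C$, the following are equivalent.

a) In every structure, every local minimum point of $P(C)$ is global.

b) This holds in every unlinked plane truss.

c) $C=U\setminus V$, where $U\subset\mathbb S$ is defined by a possibly empty or infinite family of energy constraints, and $V$ is an open, upward closed subset of $U$, possibly empty.

Proof: Clearly a) implies b).

Assume b). By theorems 4.1 and 5.2, $C$ is ordered and $\rho(C)=1$. A small multiple of $I$ is always admissible as $Z$ in (5.1). Hence every normal $W\succeq0$ at a point $A$ satisfies $\langle W,B\rangle\ge\langle W,A\rangle$ for all $B\in C$. Let $U$ be defined by all these energy constraints, so that $C\subset U$. Let $V$ consist of the matrices in $\mathbb S$ which lie below no point of $C$. This set is upward closed and disjoint from $C$.

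Let $Z\in V$. By lemma 2.3 the ray $\{sZ\mid s>0\}$ meets $C$, necessarily at some $s<1$. Since $Z\succ sZ\in U$, the matrix $Z$ is interior to $U$.

Next let $Z\in\mathbb S\setminus(C\cup V)$, so that $Z\preceq B$ for some $B\in C$. We show that $Z\notin U$. Choose $r>0$ with $2r$ smaller than $\operatorname{dist}(Z,C)$ and than the least eigenvalue of $Z$. Put

$$\sigma=\frac{r}{2\sqrt m},\qquad Z'=Z-\sigma I,\qquad Y(t)=Z'+t(B-Z').$$

Let $t>0$ be the first value for which $\operatorname{dist}(Y(t),C)=r$. The distance is attained at some $A\in C$, since $Y(t)\succ rI$. The normal $W=A-Y(t)$ satisfies $\langle W,B-Z'\rangle\ge0$, because $t$ is the first such value. Since $B-Z'\succ0$ and $C$ is ordered, we get $W\succeq0$. Using $\operatorname{tr}W\le r\sqrt m$, we find

$$\langle W,A-Z\rangle=r^2+t\langle W,B-Z'\rangle-\sigma\operatorname{tr}W\ge r^2/2 .$$

So $Z$ violates a constraint of $U$. We have shown that $V=U\setminus C=(\operatorname{int}U)\setminus C$, which is open. This proves c).

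Assume c). Let $x$ and $y$ be feasible with $w(y)<w(x)$, and put $x_t=(1-t)x+ty$ for $0<t\le1$. Then $w(x_t)<w(x)$, and $S(x_t)\in U$ by concavity. If $S(x_t)\notin V$, then $x_t$ is feasible.

Otherwise, move along the segment from $x_t$ to $x\wedge x_t$. The response at its end is not in $V$, since $S(x)\notin V$. At the first point where the response leaves $V$, it still belongs to the closed set $U$. This point is feasible and no heavier than $x_t$.

In both cases we obtain feasible designs lighter than $x$, which tend to $x$ as $t\downarrow0$. So $x$ is not a local minimum point, and a) follows. ∎

The set $V$ adds no new optimization problem. If $S(x^{min})\in V$, then $P(C)$ is infeasible. Otherwise any design with response in $V$ can be moved towards $x^{min}$ until it becomes feasible, so $P(C)$ has the same solutions as the convex problem $P(U)$.

For $m=1$ the sets in c) are the intervals. Combining this with corollary 4.3, we obtain a converse of Svanberg's theorem on symmetric constraints.

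**Corollary 6.2**: Under one load case, a nonempty closed constraint on finitely many given displacements guarantees that local minima are global in every structure if and only if it states that the compliance lies in an interval.

## 7. Collections of constraints

Let $\Gamma$ be a fixed family of conditions, possibly of different orders. A $\Gamma$-problem imposes finitely many constraints $S^{(i)}(x)\in C_i$, with $C_i\in\Gamma$ and with separate loads for each $i$. Conditions may be repeated and variables may be linked. The following dichotomy is of the kind introduced by Schaefer [15] for Boolean constraints.

**Theorem 7.1**: If all members of $\Gamma$ are convex and upward closed, then every $\Gamma$-problem is convex. If all are downward closed, then $x^{min}$ solves every feasible $\Gamma$-problem. For every other $\Gamma$, it is NP-hard to decide whether a $\Gamma$-problem for a plane truss has a feasible design within a given weight budget.

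Proof: The first two statements follow from the concavity and monotonicity of the response. Two cases remain.

*Case 1: some $C_1\in\Gamma$ is not downward closed, and some $C_2\in\Gamma$ is not upward closed.* Choose $A_i\in C_i$ and positive definite $Z_i\notin C_i$ with $Z_1\preceq A_1$ and $A_2\preceq Z_2$. The two constraints together form one condition on the response to their combined loads. The increasing polygonal path

$$\operatorname{diag}(Z_1,A_2)\to\operatorname{diag}(Z_1,Z_2)\to\operatorname{diag}(A_1,Z_2)$$

misses this condition. But $\operatorname{diag}(A_1,A_2)$ satisfies it and lies between the ends. By lemma 2.3 the condition is indefinite, and theorem 4.1 applies.

*Case 2: all members are upward closed, and some $C\in\Gamma$ is not convex.* Since $C$ is closed, there are distinct $A,B\in C$ such that the open segment between them misses $C$. Choose $0\prec Z\prec A$ with $Z\prec B$, and put

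$$T(s,s')=Z+s(A-Z)+s'(B-Z),\qquad (s,s')\in[0,3]\times[0,1].$$

If $s+s'\le1$ and $(s,s')$ is neither $(1,0)$ nor $(0,1)$, then $T(s,s')$ lies below a point of the open segment. It is therefore outside $C$.

By compactness there is a $\sigma>0$ with the following property. For every $\eta\in(0,\frac12)$ and all sufficiently small $\varepsilon$, the inequality $\operatorname{dist}(T(s,s'),C)\le\varepsilon$ implies:

1) $s+s'\ge1-\eta$;

2) either $s+s'>1+\sigma$, or $(s,s')$ is within $\frac1{10}$ of $(1,0)$ or $(0,1)$.

Consider 3-SAT formulas in $n$ variables, each occurring in five clauses. For some $\gamma_1>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least $\gamma_1n$ clauses, see ref [16].

Decompose $A-Z$ and $B-Z$ into $m$ terms of rank one each, and apply lemma 3.3 with unit costs. All variable bars then have the same length and the same $\varphi_j$, so they can be linked in groups of $m$. This gives a truss with four variables and response $T(s_1+s_2+s_3,s')$. Increase $Z$ slightly and round, once and for all. We obtain a rational truss whose response lies above $T$ and within $\varepsilon$ of it.

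Introduce a design variable with parameter in $[0,1]$ for each literal, say $a_i$ and $\bar a_i$. Use disjoint copies of the truss, each subject to $C$:

- one for each Boolean variable, with $s_1=a_i$ and $s'=\bar a_i$;
- one for each clause, with $s_1,s_2,s_3$ equal to the parameters of its literals.

Unused parameters are fixed at zero. Add unconstrained copies until each literal is used exactly six times. In a suitable unit, the weight then differs from $\sum(a_i+\bar a_i)$ by at most $c\eta n$, where $c$ is independent of $\eta$ and $n$. Take the budget $n+c\eta n$.

A satisfying assignment gives a feasible design within the budget. Conversely, such a design has

$$\sum(a_i+\bar a_i-1+\eta)\le(2c+1)\eta n,$$

and the terms are nonnegative by 1). By 2), all but $(2c+1)\eta n/\sigma$ of the pairs $(a_i,\bar a_i)$ can be rounded to truth values. In a clause containing only such variables, the literal parameters sum to at least $1-\eta>\frac3{10}$, so one literal is true. At most $5(2c+1)\eta n/\sigma$ clauses are violated. For a small constant $\eta$ this is less than $\gamma_1n$. ∎

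## 8. Natural frequency constraints

Frequencies also involve the mass matrix $M(x)=M_0+\sum x_jM_j\succ0$, so they need a separate argument. Let $\lambda_1\le\dots\le\lambda_k$ be the squares of the $k$ lowest natural frequencies of a structure with at least $k$ degrees of freedom. Linking is allowed.

**Theorem 8.1**: Let $\Lambda$ be a nonempty, relatively closed set of positive nondecreasing $k$-tuples. Under the constraint $(\lambda_1,\dots,\lambda_k)\in\Lambda$, local minima are global in every structure if and only if $\Lambda=\{\lambda_1\ge c\}$ for some $c\ge0$. For any other $\Lambda$, there is a plane truss with one design variable and a non-global local minimum.

Proof: Sufficiency is theorem 7.1 of ref [1]: the constraint is $K(x)\succeq cM(x)$, which is convex.

For necessity, attach a node on a horizontal roller to two supports by horizontal bars. One has fixed area $a$ and length $\ell_0$, and the other has area $t$ and length $\ell_1$. The squared frequency is

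$$\lambda(t)=\frac{a/\ell_0+t/\ell_1}{\mu(a\ell_0+t\ell_1)}=\frac{\alpha'+s\beta't}{1+st},$$

where $\mu=\frac12$ for lumped and $\mu=\frac13$ for consistent masses. All positive $\alpha',\beta',s$ can be obtained.

Let $\nu$ lie strictly between two positive numbers $\alpha$ and $\beta$. For all small $h>0$ we can arrange

$$\lambda(h)=\alpha,\qquad\lambda(1)=\nu,\qquad\lambda(1/h)=\beta .$$

Indeed, at $h=0$ these equations read $\alpha'=\alpha$, $(\alpha'+s\beta')/(1+s)=\nu$ and $\beta'=\beta$. They have a positive solution with nonsingular Jacobian, so the implicit function theorem applies. A constant $\lambda(t)$ is obtained with $\ell_0=\ell_1$.

Take several such oscillators with one common variable $t\in[h,1/h]$. If both ends are feasible and $t=1$ is not, then the least feasible $t>1$ is a non-global local minimum point. Suppose that this never happens.

Let $\tilde\Lambda$ consist of all permutations of the tuples in $\Lambda$. Using $k$ oscillators and closedness, we see that with any two points $\tilde\Lambda$ contains the whole box spanned by them. Coordinates may thus be exchanged freely between its points, so $\tilde\Lambda$ is a product of intervals. By symmetry $\tilde\Lambda=J^k$ for one interval $J$.

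Suppose that $J$ has a finite upper bound $d$, and take $\alpha\in J$. Use $k-1$ oscillators with constant value $\alpha$. Add two more, with values $(\alpha,2d,3d)$ and $(3d,2d,\alpha)$ at $t=h,1,1/h$. Both ends are feasible and $t=1$ is not, a contradiction. Hence $J$ is unbounded above, and $\Lambda=\{\lambda_1\ge\inf J\}$. ∎

## 9. Conclusions

Among closed conditions on the static response, the search proposed in ref [1] is now complete. A guarantee that local minima are global, valid in every structure, always comes from a family of energy constraints. The remaining conditions are divided by the signs of their normals. Ordered conditions have the exact worst ratio $\rho(C)$ and admit an approximate global search, while a single indefinite condition makes feasibility NP-hard. For one load case, and for natural frequencies, Svanberg's constraints are essentially the only favourable ones.

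The negative results concern the worst structure, and the constructions use fixed bars and individual bounds on the areas. Restricted families of structures may behave better. Design-dependent loads, and static constraints which contain the sizes explicitly, such as member buckling, are outside the classification.
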